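# Disagreement-on-the-Line for Every Stable Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The disagreement of two independently trained models on a shifted (target) domain is often a linear function of their disagreement on the original (source) domain. Lee, Moniri, Huang, Dobriban and Hassani derived this *disagreement-on-the-line* phenomenon for random features trained by least squares on Gaussian inputs with linear labels, assuming a Gaussian equivalence conjecture. We show that it depends neither on that algorithm nor on that data model. We prove a non-asymptotic formula for disagreement that holds for fixed well-conditioned inputs, arbitrary labels, and every training algorithm that is stable in the operator norm of the feature matrix. It follows that all stable interpolating algorithms, at all widths proportional to the sample size, lie on one line, whose slope can be computed without labels or training. No equivalence conjecture is used. We also make the earlier ridge formulas unconditional for Lipschitz activations, after adding a term that they miss for some activations.

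## 1 Introduction

Labels from a new domain are expensive, so one would like to assess a model under distribution shift from unlabeled inputs alone. Two empirical regularities help. Target accuracy is often a linear function of source accuracy across a family of models [MTR+21], and the agreement between pairs of models then follows the same line [BJRK22]. A notable feature of these experiments is that models trained in very different ways share the line.

Lee, Moniri, Huang, Dobriban and Hassani [LMH+23] analyzed the phenomenon for random features. They computed three types of disagreement for ridge regression. In the ridgeless overparameterized limit, two of the three move along a line as the width varies. Their analysis covers one algorithm, Gaussian inputs and linear labels, and it assumes that nonlinear features can be replaced by a Gaussian surrogate. They observed the line on image data as well, and left its universality open. We ask:

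> *Which properties of the data and of the training algorithm produce the line, and what determines its slope?*

We find that it is enough for the algorithm to be stable and for the two models to agree on the training set. At a test point, the prediction of a stable algorithm is a kernel extension of its fitted values, plus a deterministic bias, plus noise. The variance of the noise is a product of two factors. One depends on the algorithm but not on the test point, and the other depends on the test point but not on the algorithm. The first factor cancels when two domains are compared.

### 1.1 Main Contributions

- We give a formula for risk and for all three types of disagreement that holds for every stable algorithm (Theorem 3.1). The class includes regularized convex risk minimization, minimum-complexity interpolation, and mini-batch gradient descent on non-convex losses. Up to logarithms, the error is $n^{-1/2}$ for smooth activations and $n^{-1/4}$ for Lipschitz ones such as ReLU.

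- We prove that shared-sample disagreement lies on a line that depends neither on the labels, nor on the algorithm, nor on the width (Theorem 4.1). The deviation from the line is controlled by the disagreement on the training set. For a small ridge penalty $\gamma$, this improves the bound of order $\sqrt\gamma$ in [LMH+23] to $\gamma^2$.

- For non-Gaussian random data with nonlinear labels, we show that risk and independent disagreement follow lines with the same slope. We also determine the 0–1 disagreement (Theorem 4.3).

- For Lipschitz activations, we prove the equivalence assumed in [LMH+23] and identify a correction term. This term vanishes for ReLU and for odd activations, but not in general (Theorem 3.2).

### 1.2 Related Work

**Random features model.** When the features are Gaussian processes, the decomposition into a kernel prediction and independent noise is exact and follows by conditioning [JSS+20, Proposition C.1]. This is the model for our Theorem 3.1. As [DCP25] stress, the conditioning argument fails for neural network features, since the training features may determine the test features.

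For such features, the closest result is [LP23, Theorem 2.3]. It confirms a conjecture of [LLC18] on the test error of ridge regression with fixed data and centered features. Dimension-free ridge formulas appear in [DLM24], universality theorems for empirical risk minimization in [HL23, MS22], and an analysis of minimum-complexity interpolation in [CMM21]. All of these use the optimization problem that defines the estimator. Theorem 3.1 does not require one.

**Linear relation under distribution shift.** The line for the risk of ridgeless random features regression is due to [TAP21]. Relations between source and target risk for regularized linear models are studied in [LLH24], and agreement of linear classifiers on Gaussian data in [BRK25].

**Technical tools.** We use the Stein kernel of a function of a Gaussian vector, as in [Cha09]. Integration by parts for general differentiable estimators under Gaussian randomness is developed in [BZ21], and an approximate Stein identity for resolvents of nonlinear features appears in [LP23]. Our Lemma A.4 gives such an identity for arbitrary stable functions. The kernel linearization in Lemma A.2 goes back to [EK10].

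## 2 Preliminaries

### 2.1 Problem Setting

The training inputs are the columns of $X\in\mathbb R^{d\times n}$ and the labels are $Y\in\mathbb R^n$. They are fixed unless we say otherwise. Let $W\in\mathbb R^{N\times d}$ have i.i.d. $\mathsf N(0,1)$ entries, and put $F=\sigma(WX/\sqrt d)$. An algorithm $A$ returns weights $\hat a=A(F,Y)\in\mathbb R^N$, and the model predicts
$$\hat y(x)=N^{-1/2}\,\hat a^\top\sigma(Wx/\sqrt d).$$
For $w\sim\mathsf N(0,I_d)$, define
$$\mu(x)=\mathbb E\,\sigma(w^\top x/\sqrt d),\qquad K(x,x')=\operatorname{Cov}\big(\sigma(w^\top x/\sqrt d),\sigma(w^\top x'/\sqrt d)\big).$$
With $K_0=K(X,X)$, let
$$c(x)=K_0^{-1}K(X,x),\qquad v(x)=K(x,x)-K(x,X)K_0^{-1}K(X,x).$$
Thus $v(x)$ is the posterior variance of a Gaussian process with kernel $K$.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm. The letter $g$ denotes a standard normal variable and $C$ an absolute constant. Our conditions involve one parameter $B\ge2$, which may grow with $n\ge3$. We write $U\lesssim V$ if $|U|\le(B\log n)^CV$. For random variables we write $U\prec V$, or $U=O_\prec(V)$, if
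$$\|U/V\|_{L^r}\le(rB\log n)^C\qquad\text{for all }r\ge2.$$
This implies $U\lesssim V$ with probability at least $1-n^{-10}$. Finally, $\varepsilon_n=n^{-1/2}$ if $\sigma'$ is $B$-Lipschitz, and $\varepsilon_n=n^{-1/4}$ otherwise.

### 2.2 Distribution Shift

The two domains are represented by sets $\mathcal T_{\rm s}$ and $\mathcal T_{\rm t}$ of $m$ test inputs each. We assume no relation between them. For $j\in\{\mathrm s,\mathrm t\}$, write
$$\|f\|_j^2=\frac1m\sum_{x\in\mathcal T_j}f(x)^2,\qquad v_j=\frac1m\sum_{x\in\mathcal T_j}v(x).$$

### 2.3 Definition of Disagreement

**Definition 2.1 (Disagreement).** The disagreement of two models in domain $j$ is $\mathrm{Dis}^j_i=\|\hat y_1-\hat y_2\|_j^2$. As in [LMH+23], the index $i$ records what the models share.

- **Independent** ($i=\mathrm I$): separate training sets and independent $W_1,W_2$.
- **Shared-sample** ($i=\mathrm{SS}$): one training set and independent $W_1,W_2$.
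- **Shared-weight** ($i=\mathrm{SW}$): separate training sets and $W_1=W_2$.

When the data are random, separate training sets are independent copies. The quantity studied in [LMH+23] is the expectation of $\mathrm{Dis}_i^j$.

### 2.4 Conditions

**Condition 2.2 (Inputs and activation).** The function $\sigma$ is $B$-Lipschitz, $|\sigma(0)|\le B$, and $N,m\in[n/B,Bn]$. The matrix $Z=(X,\mathcal T_j)/\sqrt d$ satisfies $\|Z\|\le B$, and its columns have norm at least $1/B$. Moreover, $K_0\succeq I/B$.

For a fixed non-affine $\sigma$, the last requirement is automatic for nearly orthogonal inputs, after enlarging $B$ (Lemma A.2).

**Condition 2.3 (Stable algorithm).** For all $F,F',Y,Y'$,
$$\|A(F,Y)\|\le B\sqrt N,\qquad\|A(F,Y)-A(F',Y')\|\le B\big(\|F-F'\|+\|Y-Y'\|\big).$$
Permuting the rows of $F$ permutes the entries of $A(F,Y)$ in the same way.

Both $\hat a$ and the centered feature matrix have norm of order $\sqrt n$. The condition therefore says that a small relative change in the features causes a small relative change in the weights.

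**Proposition 2.4 (Examples).** *Let $\Phi=F/\sqrt N$, $\|Y\|\le B\sqrt n$ and $N\in[n/B,Bn]$. Let $R:\mathbb R\to\mathbb R$ be $1/B$-strongly convex with minimum $R(0)=0$. On the stated set of matrices, each rule below agrees with a stable algorithm. The stability constant is $B^C$ in (i) and (ii), and $B^{CJ}$ in (iii).*

*(i) For all $\Phi$: minimize $L(\Phi^\top a-Y)+\sum_rR(a_r)$, where $L\ge0$ is convex, $\nabla L$ is $B$-Lipschitz and $L(0)\le Bn$.*

*(ii) For $\Phi^\top\Phi\succeq I/B$: minimize $\sum_rR(a_r)$ subject to $\Phi^\top a=Y$, where $R\in C^2$ and $R''\le B$.*

*(iii) For $\|\Phi\|\le B$: run $J$ steps of $a^{k+1}=a^k-\Phi\nabla L_k(\Phi^\top a^k-Y)$ from zero, where $\nabla L_k$ is $B$-Lipschitz and $\|\nabla L_k(0)\|\le B\sqrt n$.*

*Suppose Condition 2.2 holds with a fixed constant, and $B$ is a large enough constant. Then the set in (ii) has probability $1-e^{-\Omega(n)}$ if $\liminf N/n>1$, and so does the set in (iii) if $\sigma$ is odd.*

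Part (i) includes ridge, Huber and logistic regression and the elastic net, with class labels absorbed into $L$. In (iii), step sizes and mini-batches are absorbed into $L_k$, which need not be convex.

The last condition is used only for the statements about random data.

**Condition 2.5 (Random data).** The training pairs $(x_i,y_i)$ and the test inputs are independent. Each is a $B$-Lipschitz image of a standard Gaussian vector of any dimension. The training set and the test set split into groups of at least $n/B$ identically distributed points. The map $A$ is non-random and invariant under permutations of the samples within a group. The event $\mathcal G$ on which Condition 2.2 holds has probability at least $1/2$.

This allows inputs produced by Lipschitz generative networks and nonlinear Lipschitz label models. The groups can represent classes or mini-batches.

## 3 Asymptotics of Disagreement

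### 3.1 Stable Algorithms

For a trained model, define
$$q=\frac{\|\hat a\|^2}N,\qquad s=\frac{\mathbf 1^\top\hat a}{\sqrt N},\qquad\pi(x)=s\mu(x)+c(x)^\top\big(\hat y(X)-s\mu(X)\big).$$
The function $\pi$ extends the fitted values by kernel interpolation around the mean $s\mu$. Let $\xi=\hat y-\pi$ be the remainder, $b=\mathbb E_W\xi$ its bias, and $\bar q=\mathbb E_Wq$.

**Theorem 3.1 (Disagreement of stable algorithms).** *Assume that each model satisfies Conditions 2.2 and 2.3.*

*(a) For every fixed function $y^*$ on $\mathcal T_j$,*
$$\|\hat y-y^*\|_j^2=q\,v_j+\|\pi+b-y^*\|_j^2+O_\prec\big(\varepsilon_n(1+\|\mathbb E_W\hat y-y^*\|_j)\big).\tag{1}$$

*(b) For $i\in\{\mathrm I,\mathrm{SS}\}$, with possibly different algorithms and widths,*
$$\mathrm{Dis}_i^j=q_1v_{1,j}+q_2v_{2,j}+\|\pi_1-\pi_2+b_1-b_2\|_j^2+O_\prec\big(\varepsilon_n(1+\|\mathbb E_W\hat y_1-\mathbb E_W\hat y_2\|_j)\big).\tag{2}$$
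*For $i=\mathrm{SW}$, the difference $\hat y_1-\hat y_2$ is a stable model on the pooled training set. If the pooled inputs satisfy Condition 2.2, then $\mathrm{Dis}^j_{\rm SW}$ is given by (1) for this model with $y^*=0$.*

*(c) If $\bar q\,v(x)\ge1/B$ on $\mathcal T_j$, the remainder is close to Gaussian in Wasserstein distance:*
$$\frac1m\sum_{x\in\mathcal T_j}\mathcal W_1\Big(\operatorname{Law}(\xi(x)),\ \mathsf N\big(b(x),\bar q\,v(x)\big)\Big)\lesssim\varepsilon_n.$$

*(d) For random data satisfying Condition 2.5, the bias vanishes: $\mathbf 1_{\mathcal G}\|b\|_j^2\prec\varepsilon_n$. Also, $\mathbf 1_{\mathcal G}(v_j-\bar v_j)\prec n^{-1/2}$ for a non-random $\bar v_j$.*

In the shared-sample case with one algorithm and one width, $b_1=b_2$ and $\mathbb E_W\hat y_1=\mathbb E_W\hat y_2$. The bias then cancels in (2) without any distributional assumption. Since the bounds are polynomial in $B$, the stability constant may grow like a small power of $n$.

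**Theoretical innovations.** For a general stable algorithm there is no resolvent to expand and no objective to interpolate. We instead integrate by parts in the first-layer weights. This gives the Gaussian integration by parts formula, with the feature covariance replaced by a random Stein kernel for each neuron. These kernels are not close to the covariance in operator norm. However, multiplying by random signs turns their total error into a single directional derivative of the algorithm. We show that the direction has operator norm of order $\sqrt n$, although its Frobenius norm can be of order $n$. Stability converts this gap into the error bound.

### 3.2 Ridge Setting

Appendix C recalls the model of [LMH+23] and the Gaussian surrogate in which their formulas are computed. Let $\widetilde{\mathrm{Dis}}{}_i^j$ be the expected disagreement in the surrogate, and let $\mu_j$ be the limiting feature mean in domain $j$.

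**Theorem 3.2 (Ridge regression).** *In the model of Appendix C, for fixed $\gamma>0$ and $i\in\{\mathrm I,\mathrm{SS},\mathrm{SW}\}$,*
$$\mathbb E\,\mathrm{Dis}_i^j=\widetilde{\mathrm{Dis}}{}_i^j+\mu_j^2\,\mathbb E(s_1-s_2)^2+o(1).$$
*The middle term tends to zero if $\mu_{\rm s}\ne0$ or $\mu_j=0$. It stays bounded away from zero for $j=\mathrm t$ and $i\in\{\mathrm I,\mathrm{SW}\}$ when the label noise is nonzero and*
$$\Sigma_{\rm s}=I,\qquad\Sigma_{\rm t}=2I,\qquad\sigma(u)=\sin u+\cos u-e^{-1/2}.$$

Thus Theorem 3.1 of [LMH+23] and its consequences hold without conjecture for ReLU and for odd Lipschitz activations. As stated there, the theorem also covers the last example, where it needs the extra term. For centered features, the I and SS cases are closely related to [LP23].

## 4 When Does Disagreement-on-the-Line Hold?

Throughout this section the slope is
$$\theta=v_{\rm t}/v_{\rm s}.$$
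It depends only on the activation and on unlabeled inputs.

### 4.1 I and SS disagreement

Let $\mathrm{Dis}^{\rm train}=\|\hat y_1(X)-\hat y_2(X)\|^2/n$.

**Theorem 4.1 (Universal linear relation).** *Fix inputs satisfying Condition 2.2 in both domains, with $v_{\rm s}\ge1/B$. Suppose that $\sigma$ is odd, or that $\|\mu(X)\|\ge\sqrt n/B$, as for ReLU. Fix any labels, and train two models of the same width with the same stable algorithm. Then*
$$\big|\mathrm{Dis}^j_{\rm SS}-(q_1+q_2)v_j\big|\le C_0\,\mathrm{Dis}^{\rm train}+O_\prec(\varepsilon_n),\tag{3}$$
$$\big|\mathrm{Dis}^{\rm t}_{\rm SS}-\theta\,\mathrm{Dis}^{\rm s}_{\rm SS}\big|\le C_0\,\mathrm{Dis}^{\rm train}+O_\prec(\varepsilon_n),\tag{4}$$
*where $C_0\le B^C$ depends only on the inputs and on $\sigma$. In particular, all stable interpolating algorithms lie on the line through the origin with slope $\theta$.*

For ridge regression, $\hat y(X)-Y=-\gamma(\Phi^\top\Phi+\gamma I)^{-1}Y$. Suppose $\|Y\|=O(\sqrt n)$, $\liminf N/n>1$, and the constants describing the inputs are fixed. Proposition 2.4 then gives $\mathrm{Dis}^{\rm train}=O(\gamma^2)$ with high probability, so the limiting deviation from the line is $O(\gamma^2)$. The corresponding bound in [LMH+23, Theorem 4.3] is $O(\sqrt\gamma)$.

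Some restriction on the algorithm is necessary. If $\sigma$ is invertible and $X$ has rank $d$, then $F$ determines $W$. Whenever the joint training and target feature matrix has full column rank, an unrestricted algorithm can interpolate $Y$ and also output zero on $\mathcal T_{\rm t}$. Its target disagreement is then zero, whatever the value of $(q_1+q_2)v_{\rm t}$.

**Proposition 4.2 (Slope for Gaussian inputs).** *In the model of Appendix C, $\theta$ converges in probability to the slope (14) found in [TAP21, LMH+23].*

To describe the intercepts of the other lines, define the kernel interpolant
$$h(x)=s_*\mu(x)+c(x)^\top\big(Y-s_*\mu(X)\big),\qquad s_*=\frac{\mu(X)^\top K_0^{-1}Y}{\mu(X)^\top K_0^{-1}\mu(X)},$$
with $s_*=0$ when $\sigma$ is odd. It depends on neither the algorithm nor the width.

**Theorem 4.3 (Risk, I disagreement and classification).** *Let $n\to\infty$, and assume Conditions 2.3 and 2.5 with $B=n^{o(1)}$. Assume that, with probability tending to one, $\|Y\|=O(\sqrt n)$ and Condition 2.2 holds in both domains with a fixed constant. Suppose that one of the following holds.*

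1. *The activation is odd and $\|\hat y(X)-Y\|^2/n\to0$ in probability.*
2. *The algorithm is the interpolator of Proposition 2.4(ii) for a fixed $R$, and both $N/n-1$ and $\|\mu(X)\|^2/n$ are bounded below by a positive constant.*

*Then, for any test labels $y^*$ independent of $W$ with $\|y^*\|_j=O_{\mathbb P}(1)$,*
$$\|\hat y-y^*\|_j^2=q\,v_j+\|h-y^*\|_j^2+o_{\mathbb P}(1).$$
*For two such models, with possibly different algorithms and widths,*
$$\mathrm{Dis}_i^j=(q_1+q_2)v_j+\|h_1-h_2\|_j^2+o_{\mathbb P}(1),\qquad i\in\{\mathrm I,\mathrm{SS}\}.$$
*If $\bar q\,v(x)$ is bounded away from zero on $\mathcal T_j$, then also*
$$\frac1m\sum_{x\in\mathcal T_j}\Big|\mathbb P_W\big(\hat y(x)>0\big)-\mathbb P_g\big(h(x)+\sqrt{\bar q\,v(x)}\,g>0\big)\Big|=o_{\mathbb P}(1).$$

When $v_{\rm s}$ is bounded below, eliminating $q$ shows that risk and I disagreement lie on lines of slope $\theta$. Their intercepts are determined by the kernel interpolants and the test labels. No relation between source and target labels is needed.

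The last statement handles classification. If $p_x$ denotes the Gaussian probability in it, the expected 0–1 disagreement of two runs on a shared sample is $\frac2m\sum_xp_x(1-p_x)+o_{\mathbb P}(1)$. It depends on the algorithm and the width only through $\bar q$, so all these models lie on a single target-versus-source curve.

### 4.2 SW disagreement

SW disagreement does not follow a line in general [LMH+23, Section 4.2]. Theorem 3.1 shows where the argument above stops. Each model fits only half of the pooled sample, so the term involving $\pi$ in (1) does not vanish.

Sharing weights is not itself the obstacle. Suppose two models as in Theorem 4.3 share both the weights and the sample, and differ in their algorithms, for example in the regularizer or the order of mini-batches. Then
$$\|\hat y_1-\hat y_2\|_j^2=v_j\,\|\hat a_1-\hat a_2\|^2/N+o_{\mathbb P}(1),\tag{5}$$
which is again the line of slope $\theta$.

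## 5 Conclusion

For random features, disagreement-on-the-line follows from stability and agreement on the training set, and its slope is a ratio of average posterior variances. Our results concern last-layer training, Lipschitz activations, widths comparable to the sample size, and inputs without large spectral spikes. We do not compute $q$ in closed form for general algorithms; it can be read from the trained weights and does not affect the line. Whether a similar factorization survives feature learning remains open.

## A Technical Tools

Fix a test set. Let $p=n+m$, let $z_1,\dots,z_p$ be the columns of $Z$, and set
$$G=Z^\top Z,\qquad\nu_k=\mathbb E\,\sigma'(\|z_k\|g),\qquad H=\sigma(WZ)-\mathbb E\,\sigma(WZ)=(H_0,H_1).$$
Here $H_0$ is the training block, so $F=H_0+\mathbf 1\mu(X)^\top$. Let $\mathsf K$ be the covariance of a row of $H$. The map $W\mapsto H$ is $B^2$-Lipschitz in Frobenius norm, and $\|\mathsf K\|\le B^4$ by the Poincaré inequality.

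For a $C^1$ vector-valued function $u$ of $H$, let $Du[E]$ be its derivative in the direction $E$, and let $\|Du\|=\sup_{\|E\|\le1}\|Du[E]\|$.

### A.1 Concentration

The relation $\prec$ is preserved by products, and by maxima of $(Bn)^C$ variables. A function $U$ of a standard Gaussian vector satisfies $\|U-\mathbb EU\|_{L^r}\le C\sqrt r\,\|\nabla U\|_{L^r}$ [Pis86]. Since the operator norm is at most the Frobenius norm,
$$\|Du\|\prec1\quad\Longrightarrow\quad e^\top(u-\mathbb Eu)\prec\|e\|\quad\text{for every fixed vector }e.\tag{6}$$

**Lemma A.1.** *If a centered $N\times p$ matrix $M$ is an $L$-Lipschitz function of $W$ in Frobenius norm, then $\mathbb P\big(\|M\|\ge CL(\sqrt{N+p}+\alpha)\big)\le e^{-\alpha^2}$ for $\alpha\ge0$. In particular, $\|H\|\prec\sqrt n$.*

*Proof.* For unit vectors $e,e'$, the variable $e^\top Me'$ is centered and $L$-Lipschitz. Apply Gaussian concentration and a union bound over $1/4$-nets of the two spheres. ∎

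### A.2 The Kernel Matrix

Let $\Gamma_{ik}=z_i^\top z_k/(\|z_i\|\|z_k\|)$. Then $\|\Gamma\|\le B^4$. The next lemma does not use the lower bound on $K_0$.

**Lemma A.2.** *(a) If $|f|\le\eta$, the covariance of $f(Z^\top w)$ has norm at most $B^4\eta^2$.*

*(b) Fix $B$ and a non-affine $\sigma$, and suppose $\delta=\max_{i\ne k}|\Gamma_{ik}|\to0$. Then $\lambda_{\min}(\mathsf K)$ is bounded away from zero. Also, the off-diagonal part of $\mathsf K-\operatorname{diag}(\nu)G\operatorname{diag}(\nu)$ has Frobenius norm $o(\sqrt n)$.*

*Proof.* The covariance of $f(Z^\top w)$ is $\sum_{l\ge1}D_l\Gamma^{\odot l}D_l$. Here $\odot$ is the entrywise product, and $D_l$ is diagonal with the $l$-th normalized Hermite coefficients of the functions $f(\|z_k\|\,\cdot)$. Schur's inequality $\|\Gamma^{\odot l}\|\le\|\Gamma\|$ gives (a).

For (b), take $f=\sigma$. The term $l=1$ is $\operatorname{diag}(\nu)G\operatorname{diag}(\nu)$. The other terms contribute $O(\Gamma_{ik}^2)$ to an off-diagonal entry, and $\sum_{i\ne k}\Gamma_{ik}^4\le\delta^2p\|\Gamma\|^2=o(n)$.

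For $l\ge3$, bounding row sums gives $\|\Gamma^{\odot l}-I\|\le\delta\|\Gamma\|^2$. Hence $\mathsf K\succeq(1-o(1))\sum_{l\ge3}D_l^2$. A non-affine Lipschitz function is not a polynomial. So each diagonal entry of this sum is a positive continuous function of $\|z_k\|\in[1/B,B]$, and is bounded below. ∎

### A.3 An Approximate Stein Identity

In this subsection $\sigma'$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. The constants hidden in $\lesssim$ and $\prec$ do not depend on $\Lambda$. Define
$$\tilde\sigma_k(y)=\int_0^1\mathbb E\,\sigma'\big(\tau y+\sqrt{1-\tau^2}\,\|z_k\|g\big)\,d\tau,\qquad T_{ik}(w)=\sigma'(z_i^\top w)\,G_{ik}\,\tilde\sigma_k(z_k^\top w).$$
We have $\mathbb E\,\tilde\sigma_k(z_k^\top w)=\nu_k$. Integration by parts in $g$ gives
$$|\tilde\sigma_k'|\le\frac B{\|z_k\|}\int_0^1\frac{\tau\,d\tau}{\sqrt{1-\tau^2}}\le B^2.$$

With $w'$ an independent copy of $w$, the Gaussian covariance identity reads
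$$\operatorname{Cov}\big(f_1(w),f_2(w)\big)=\int_0^1\mathbb E\big\langle\nabla f_1(\tau w+\sqrt{1-\tau^2}\,w'),\nabla f_2(w)\big\rangle\,d\tau.$$
Apply it to the $r$-th row $w_r$ of $W$, and write $\partial_{ri}=\partial/\partial H_{ri}$. For a $C^1$ function $f$ whose gradient has polynomial growth,
$$\mathbb E[H_{rk}f(H)]=\sum_i\mathbb E\big[T_{ik}(w_r)\,\partial_{ri}f(H)\big].\tag{7}$$
In particular $\mathbb ET=\mathsf K$.

For $t\in\mathbb R^p$, let $M(t)$ be the $N\times p$ matrix whose $r$-th row is $(T(w_r)-\mathsf K)t$. Define the norm
$$|t|_*=\|t\|_\infty+\|G\operatorname{diag}(\nu)t\|_\infty.$$

**Lemma A.3.** $\mathfrak M:=\sup_{|t|_*\le1}\|M(t)\|\prec\Lambda\sqrt n$.

*Proof.* Fix $t$ with $|t|_*\le1$. Put $S=\sigma'(WZ)$, $\tilde S_{rk}=\tilde\sigma_k(z_k^\top w_r)$ and $U=\tilde S\operatorname{diag}(t)G$. Then
$$M(t)=S\odot U-\mathbb E[S\odot U].$$
Since $\|t\|_\infty\le1$, the map $W\mapsto U$ is $B^5$-Lipschitz in Frobenius norm. Also $|\mathbb EU_{ri}|=|(G\operatorname{diag}(\nu)t)_i|\le1$.

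Let $U^\flat$ be $U$ with its entries clipped to $[-\ell,\ell]$, where $\ell=1+2B^5\sqrt{\log(Np)}$, and let $U^\sharp=U-U^\flat$. Both matrices are $B^5$-Lipschitz in $W$. Gaussian concentration of each entry gives $\mathbb E\|U^\sharp\|_F\lesssim1$.

The matrix $S\odot U^\flat$ is Lipschitz with constant $\Lambda B\ell+B^6\lesssim\Lambda$, so Lemma A.1 applies after centering. The remaining part satisfies
$$\big\|S\odot U^\sharp-\mathbb E[S\odot U^\sharp]\big\|\le B\big(\|U^\sharp\|_F+\mathbb E\|U^\sharp\|_F\big),$$
and $\|U^\sharp\|_F$ is $B^5$-Lipschitz. Therefore, for every $\alpha\ge0$,
$$\mathbb P\big(\|M(t)\|\ge(B\log n)^C\Lambda(\sqrt n+\alpha)\big)\le2e^{-\alpha^2}.$$
The unit ball of $|\cdot|_*$ has a $1/2$-net, in that norm, with at most $5^p$ points. By linearity of $M$, the supremum $\mathfrak M$ is at most twice the maximum over this net. A union bound, with $\alpha^2$ replaced by $\alpha^2+p\log5$, finishes the proof. ∎

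**Lemma A.4.** *Let $u(H)\in\mathbb R^N$ and $t(H)\in\mathbb R^p$ be $C^1$ functions whose derivatives have polynomial growth. Define*
$$\operatorname{div}(u,t)=\sum_{r,i,k}\mathsf K_{ik}\,\partial_{ri}(u_rt_k)=\sum_rDu_r\big[e_r(\mathsf Kt)^\top\big]+\sum_kDt_k\big[u(\mathsf Ke_k)^\top\big].$$
*Then*
$$\mathbb E[u^\top Ht]-\mathbb E\operatorname{div}(u,t)\lesssim\sqrt n\ \mathbb E\Big[\mathfrak M\big(\|Du\|\,|t|_*+\|Dt\|\,\|u\|_\infty\big)\Big].$$

If the rows of $H$ were Gaussian with covariance $\mathsf K$, the left side would be zero.

*Proof.* Put $\Delta^r=T(w_r)-\mathsf K$. By (7), the left side is the expectation of
$$\sum_{r,i,k}\Delta^r_{ik}\,t_k\,\partial_{ri}u_r+\sum_{r,i,k}\Delta^r_{ik}\,u_r\,\partial_{ri}t_k.$$
Let $\epsilon\in\{\pm1\}^N$ and $\epsilon'\in\{\pm1\}^p$ be uniform and independent of $W$. The two sums equal
$$\mathbb E_\epsilon\,\epsilon^\top Du\big[\operatorname{diag}(\epsilon)M(t)\big]\qquad\text{and}\qquad\mathbb E_{\epsilon'}\,\epsilon'^\top Dt\big[\operatorname{diag}(u)M(\epsilon')\big].$$
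Their absolute values are at most $\sqrt N\,\|Du\|\,\mathfrak M\,|t|_*$ and $\sqrt p\,\|Dt\|\,\|u\|_\infty\,\mathfrak M\,\mathbb E|\epsilon'|_*$. The rows of $G\operatorname{diag}(\nu)$ have norm at most $B^3$, so Hoeffding's inequality gives $\mathbb E|\epsilon'|_*\lesssim1$. ∎

### A.4 Smoothing

**The algorithm.** Convolving $A$ in $F$ with a radial mollifier preserves Condition 2.3 and changes $A$ by an arbitrarily small amount, uniformly. We may therefore assume that $A$ is $C^1$ in $F$.

**The activation.** If $\sigma'$ is $B$-Lipschitz, take $\Lambda=B$. Otherwise let $\eta=n^{-1/4}$ and $\sigma_\eta(y)=\mathbb E\,\sigma(y+\eta g)$. This function is $B$-Lipschitz, satisfies $|\sigma-\sigma_\eta|\le B\eta$, and admits $\Lambda=B/\eta$. In both cases $\Lambda/\sqrt n\lesssim\varepsilon_n$.

Let $H_\eta$ and $\mathsf K_\eta$ correspond to $\sigma_\eta$. The rows of $H-H_\eta$ are i.i.d. and centered, with norm at most $2B\eta\sqrt p$. By Lemma A.2(a), their covariance has norm at most $B^6\eta^2$. The norm bound for matrices with independent bounded rows [Ver12, Theorem 5.44] and the Cauchy–Schwarz inequality give
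$$\|H-H_\eta\|\prec\eta\sqrt n,\qquad\|\mathsf K-\mathsf K_\eta\|\le B^C\eta.\tag{8}$$

To *smooth* a quantity means to replace $(H,\mathsf K)$ by $(H_\eta,\mathsf K_\eta)$ while keeping $\mu$ unchanged. By (8) and stability, this changes $\hat a$ by $O_\prec(\eta\sqrt n)$ in norm. If $B^C\eta$ is small for a large enough $C$, the assumed lower bounds on $K_0$ and $\bar qv(x)$ lose at most a factor of two. Otherwise $1\lesssim\varepsilon_n$, and the estimates that we obtain by smoothing are trivial.

## B Proofs

### B.1 Proof of Theorem 3.1

Identify functions on the test set with vectors in $\mathbb R^m$. Let $Q$ be the matrix with rows $c(x)^\top$, and let $P=(-Q,I_m)$, so that $\|P\|\le B^C$. Since $\hat y(X)-s\mu(X)=H_0^\top\hat a/\sqrt N$,
$$\pi=s\mu+\pi_0,\qquad\pi_0=\frac{QH_0^\top\hat a}{\sqrt N},\qquad\xi=\frac{PH^\top\hat a}{\sqrt N},\qquad\mathsf KP^\top=\begin{pmatrix}0\\V\end{pmatrix}.$$
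Here $V$ is the Schur complement of $K_0$ in $\mathsf K$, and $V_{xx}=v(x)$.

By stability and Lemma A.1, the vectors $\hat a,\xi,\pi_0$ have norm $O_\prec(\sqrt n)$ and derivative of norm $O_\prec(1)$. The entries of $\hat a$ are identically distributed, so $|\mathbb E\hat a_r|\le B$. Then (6) gives
$$\|\hat a\|_\infty\prec1,\qquad s-\mathbb Es\prec1.$$

Smoothing changes $\xi,\pi_0$ and their means by $O_\prec(\eta\sqrt n)$ in norm, and changes $q$ and $v(x)$ by $O_\prec(\eta)$. So it suffices to prove (11) below, part (c), and the first claim of (d) for the smoothed quantities.

#### B.1.1 The basic identity

Let $\varphi(H)\in\mathbb R^m$ satisfy $\|D\varphi\|\prec1$. Apply Lemma A.4 with $u=\hat a$ and $t=P^\top\varphi$, so that $u^\top Ht=\sqrt N\,\xi^\top\varphi$. By (6), $|t-\mathbb Et|_*\prec1$.

The vector $\mathsf Kt$ vanishes on the training coordinates, and $\hat a$ depends only on $H_0$. Hence the first sum in $\operatorname{div}(u,t)$ is zero. The second sum is $\sum_xD\varphi_x[E_x]$, where $E_x=(0,\hat a(Ve_x)^\top)$. Lemmas A.3 and A.4 now give
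$$\mathbb E[\xi^\top\varphi]-\frac1{\sqrt N}\,\mathbb E\sum_xD\varphi_x[E_x]\lesssim\Lambda\sqrt n\,\big(1+|P^\top\mathbb E\varphi|_*\big).\tag{9}$$
The direction $E_x$ does not change $H_0$. Therefore
$$D\pi_0[E_x]=0,\qquad D\xi_x[E_x]=\sqrt N\,q\,v(x).\tag{10}$$

#### B.1.2 Parts (a) and (b)

Use (9) and (10) with the centered functions $\varphi=\xi-b$ and $\varphi=\pi_0-\mathbb E\pi_0$. This proves the following two estimates in expectation:
$$\|\xi-b\|^2-mq\,v_j\prec n\varepsilon_n,\qquad(\xi-b)^\top(\pi_0-\mathbb E\pi_0)\prec n\varepsilon_n.\tag{11}$$
Both left sides have gradient $O_\prec(\sqrt n)$ in $W$. They are thus within $O_\prec(\sqrt n)$ of their means, and (11) holds as written.

Return to the original activation. Write $\hat y-y^*=(\xi-b)+(\pi+b-y^*)$, where
$$\pi+b-y^*=(\mathbb E\hat y-y^*)+(\pi_0-\mathbb E\pi_0)+(s-\mathbb Es)\mu.$$
By (6) and (11), the inner products of $\xi-b$ with these three terms are $O_\prec(\|\mathbb E\hat y-y^*\|)$, $O_\prec(n\varepsilon_n)$ and $O_\prec(\sqrt n)$. For the last one we used $\|\mu\|\lesssim\sqrt n$. Expanding the square and dividing by $m$ proves (a).

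For (2), condition on $W_2$ and apply (a) to the first model with $y^*=\hat y_2$. Then condition on $W_1$ and apply (a) to the second model with $y^*=\pi_1+b_1$. The errors have the stated size because $\|\hat y_2-\mathbb E\hat y_2\|_j\prec1$ and $\|\pi_1+b_1-\mathbb E\hat y_1\|_j\prec1$.

In the SW case, $\hat a_1-\hat a_2$ satisfies Condition 2.3 with constant $2B$ as a function of the pooled features and labels. So (a) applies to it directly.

#### B.1.3 Part (c)

Put $\tau_x^2=\bar q\,v(x)$, and choose any 1-Lipschitz functions $\psi_x$. By [CGS11, Lemma 2.4] and rescaling, the Stein equation
$$yf_x(y)-\tau_x^2f_x'(y)=\psi_x(y)-\mathbb E\psi_x(\tau_xg)$$
has a $C^1$ solution with $|f_x'|\le1/\tau_x\lesssim1$.

Apply (9) and (10) with $\varphi_x=f_x(\xi_x-b_x)-\mathbb Ef_x(\xi_x-b_x)$. Concentration gives $q-\bar q\prec n^{-1/2}$, so
$$\sum_x\big(\mathbb E\psi_x(\xi_x-b_x)-\mathbb E\psi_x(\tau_xg)\big)\lesssim\Lambda\sqrt n.$$
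Taking the supremum over the functions $\psi_x$ proves (c).

#### B.1.4 Part (d)

Condition on data in $\mathcal G$, and take the constant function $\varphi=b$ in (9). This gives
$$\|b\|^2\lesssim\Lambda\sqrt n\,(1+|t|_*),\qquad t=P^\top b.$$
It remains to show that $\mathbf 1_{\mathcal G}|t|_*\prec1$.

Let $\zeta$ be the Gaussian vector that generates all the data. Take $\zeta,\zeta'\in\mathcal G$ at distance $\delta$. Condition 2.2 gives $p/B^2\le\|Z\|_F^2\le dB^2$, so $n\lesssim d$. Hence $\|Z-Z'\|_F\lesssim\delta/\sqrt n$ and $\|Y-Y'\|\lesssim\delta$. Since $\sigma$ is Lipschitz,
$$\mathbb E_W\|F-F'\|_F^2+\mathbb E_W\|H-H'\|_F^2\lesssim N\|Z-Z'\|_F^2\lesssim\delta^2.$$
The matrices $G$, $\mathsf K$, $P$ and $V$ therefore change by $\lesssim\delta/\sqrt n$ in operator norm. So does $\operatorname{diag}(\nu)$, because $\nu_k=\mathbb E[g\,\sigma(\|z_k\|g)]/\|z_k\|$ is $2B^2$-Lipschitz in $\|z_k\|\ge1/B$.

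Stability and the formula $b=P\,\mathbb E_W[H^\top\hat a]/\sqrt N$ now give $\|b-b'\|\lesssim\delta$. Thus, on $\mathcal G$, the vectors $t$ and $G\operatorname{diag}(\nu)t$ have norm $\lesssim\sqrt n$ and Lipschitz constant $\lesssim1$ in $\zeta$.

Let $U$ be a coordinate of either vector. A permutation within a group preserves the law of the data and the event $\mathcal G$, and it permutes the coordinates. Each group has at least $n/B$ members, so $\mathbb E[U^2\mathbf 1_{\mathcal G}]\lesssim1$.

Extend $U$ from $\mathcal G$ to all $\zeta$ with the same Lipschitz constant. By Markov's inequality and $\mathbb P(\mathcal G)\ge1/2$, the extension is $\lesssim1$ with probability at least $1/4$. Gaussian concentration then gives $\mathbf 1_{\mathcal G}U\prec1$. Taking the maximum over the $2p$ coordinates proves the first claim.

Finally, for the original activation, $v_j=\operatorname{tr}V/m$ has Lipschitz constant $\lesssim n^{-1/2}$ on $\mathcal G$. Extension and concentration give the second claim. ∎

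### B.2 Proof of Theorem 3.2

Use $m=n$ independent test inputs from domain $j$. Let $H$ be the centered feature matrix of all neurons of both models on all inputs, and let $Y$ stack the training labels. Given the inputs, $Y$ is centered Gaussian with covariance of norm at most $\|Z\|^2+\sigma_\varepsilon^2$.

All moments of $\|Z\|$ and $\|H\|/\sqrt N$ are bounded. We may therefore discard input events of vanishing probability. On the remaining event, Condition 2.2 and Lemma A.2(b) hold with a fixed $B$, and $\|z_k\|^2$ converges uniformly to $\chi_{\rm s}$ or $\chi_j$.

**Centering.** The ridge weights are $\mathcal R(F_l)Y_l$ for $l=1,2$, where $\mathcal R(F)=\Phi(\Phi^\top\Phi+\gamma I)^{-1}$ has norm at most $\gamma^{-1/2}$. Let $\Psi(H)Y$ be the difference of the two test prediction vectors when centered features are used in both training and testing.

Centering changes $F_l$ by a matrix of rank at most one, so it changes $\mathcal R(F_l)$ by a matrix of rank at most three. The true difference of predictions is therefore
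$$\Psi(H)Y+\Psi'Y+(s_1-s_2)\,\mu(\mathcal T_j),$$
where $\Psi'$ has rank at most six, and the norms of $\Psi$ and $\Psi'$ have bounded moments. Also $s_1-s_2=e^\top Y$ for a vector $e$ with $\|e\|\le2\gamma^{-1/2}$. None of $\Psi,\Psi',e$ depends on $Y$.

Take the squared norm, divide by $m$, and average over $Y$. All terms containing $\Psi'$, and the cross term containing $\mu$, are $O(n^{-1/2})$ in expectation. The test inputs are independent of $s_1-s_2$. Hence
$$\mathbb E\,\mathrm{Dis}_i^j=\mathbb E\,\mathcal E(H)+\mu_j^2\,\mathbb E(s_1-s_2)^2+o(1),\qquad\mathcal E(H)=\|\Psi(H)Y\|^2/m.$$

**Gaussian comparison.** Condition on the inputs and smooth the activation. By (8), this changes $\mathbb E\,\mathcal E(H)$ by $o(1)$. Let $\tilde H$ be an independent matrix with i.i.d. $\mathsf N(0,\mathsf K)$ rows, and let $H^\tau=\sqrt\tau H+\sqrt{1-\tau}\,\tilde H$.

The matrix $\Psi$ contains eight occurrences of blocks of $H$. Differentiating each gives
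$$\nabla\mathcal E=\frac1{m\sqrt N}\sum_{k=1}^8u_kt_k^\top.$$
Each $u_k$ and $t_k$ is obtained by applying to $Y$ a fixed polynomial in the blocks of $H^\tau/\sqrt N$, their transposes and the two ridge resolvents. Thus $\|Du_k\|+\|Dt_k\|\prec1$. Given $H^\tau$, these vectors are centered Gaussian with covariance of norm $O_\prec(1)$, so $\|u_k\|_\infty+|t_k|_*\prec1$. Now
$$\frac d{d\tau}\mathbb E\,\mathcal E(H^\tau)=\frac1{2m\sqrt N}\sum_k\mathbb E\left[\frac{u_k^\top Ht_k}{\sqrt\tau}-\frac{u_k^\top\tilde Ht_k}{\sqrt{1-\tau}}\right].$$
Apply Lemma A.4 to the first term, conditionally on $Y$ and $\tilde H$. Apply Gaussian integration by parts to the second. The chain rule cancels the denominators, and the two divergence terms cancel each other. The derivative is therefore $\lesssim\Lambda/\sqrt n=o(1)$, uniformly in $\tau$.

**Linearizing the covariance.** Let $\mathsf K^{\rm lin}$ be the row covariance of the surrogate (13). Lemma A.2(b), the convergence of the norms $\|z_k\|$, and (8) give $\|\mathsf K-\mathsf K^{\rm lin}\|_F=o(\sqrt n)$. By the Powers–Størmer inequality,
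$$\big\|\mathsf K^{1/2}-(\mathsf K^{\rm lin})^{1/2}\big\|_F^2\le\sqrt p\,\|\mathsf K-\mathsf K^{\rm lin}\|_F=o(n).$$
Couple the two Gaussian feature matrices through these square roots. By the resolvent identity, the two versions of $\Psi$ differ by $o_{\mathbb P}(\sqrt n)$ in Frobenius norm. Since $\mathbb E_Y\mathcal E=\|\Psi\operatorname{Cov}(Y)^{1/2}\|_F^2/m$ has bounded moments, $\mathbb E\,\mathcal E(\tilde H)=\widetilde{\mathrm{Dis}}{}_i^j+o(1)$. This proves the formula.

**The extra term.** For either model, $s\mu(X)=\hat y(X)-H_0^\top\hat a/\sqrt N=\Psi''Y$, where $\|\Psi''\|=O_{\mathbb P}(1)$. Taking the inner product with $\mu(X)$ gives
$$\mathbb E_Ys^2\le\|\operatorname{Cov}(Y)\|\,\min\big(\gamma^{-1},\ \|\Psi''\|^2/\|\mu(X)\|^2\big).$$
If $\mu_{\rm s}\ne0$, then $\|\mu(X)\|^2$ is of order $n$, and $\mathbb Es^2\to0$.

In the stated example, $\mu(x)=e^{-\|x\|^2/(2d)}-e^{-1/2}$. So $\mu_{\rm t}=e^{-1}-e^{-1/2}\ne0$, while $\mathbb E\|\mu(X)\|^2=O(1)$. The latter gives $\|\Phi_1\|=O_{\mathbb P}(1)$.

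Let $\bar f=F_1^\top\mathbf 1/N$. Its norm is $O(N^{-1/2})$-Lipschitz in $W$, and $\mathbb E_W\|\bar f\|^2\ge\operatorname{tr}K_0/N$. Hence $\|\bar f\|$ is bounded away from zero with probability tending to one. We have $s_1=\bar f^\top(\Phi_1^\top\Phi_1+\gamma I)^{-1}Y_1$. For $i\in\{\mathrm I,\mathrm{SW}\}$, the noise in $Y_1$ does not enter $s_2$. Averaging over this noise first,
$$\mathbb E(s_1-s_2)^2\ge\sigma_\varepsilon^2\,\mathbb E\frac{\|\bar f\|^2}{(\|\Phi_1\|^2+\gamma)^2},$$
which is bounded away from zero. ∎

### B.3 Proof of Theorem 4.1

The two models have the same law. By (2),
$$\mathrm{Dis}^j_{\rm SS}=(q_1+q_2)v_j+\|\pi_1-\pi_2\|_j^2+O_\prec(\varepsilon_n).$$
With $e=\hat y_1(X)-\hat y_2(X)$,
$$\pi_1-\pi_2=Qe+(s_1-s_2)\big(\mu(\mathcal T_j)-Q\mu(X)\big).$$
If $\sigma$ is odd, then $\mu=0$ and the second term is absent. Otherwise use
$$s\,\|\mu(X)\|^2=\mu(X)^\top\hat y(X)-\hat a^\top H_0\,\mu(X)/\sqrt N.$$
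The last term has the same mean for both models, and by (6) it fluctuates by $O_\prec(\|\mu(X)\|)$. Thus $|s_1-s_2|\le(\|e\|+O_\prec(1))/\|\mu(X)\|$.

In both cases $\|\pi_1-\pi_2\|_j^2\le C_0\,\mathrm{Dis}^{\rm train}+O_\prec(1/n)$, where $C_0$ is determined by $Q$, $\mu$ and $n/m$. This proves (3). Since $v_{\rm t}=\theta v_{\rm s}$ and $\theta\le B^5$, (4) follows after enlarging $C_0$. ∎

### B.4 Proof of Proposition 4.2

As in Section B.2, $\|\mathsf K-\mathsf K^{\rm lin}\|_F=o_{\mathbb P}(\sqrt n)$. With probability tending to one, both matrices and their inverses have bounded norm. So $v_j=\operatorname{tr}V/m$ may be computed with $\mathsf K^{\rm lin}$. The Woodbury identity gives
$$v_j=\rho_j\omega_j+\frac{\rho_j}{md}\sum_{x\in\mathcal T_j}x^\top\omega_{\rm s}\big(XX^\top/d+\omega_{\rm s}I\big)^{-1}x+o_{\mathbb P}(1).$$
By the law of large numbers, we may replace $xx^\top$ by $\Sigma_j$. The Marchenko–Pastur deterministic equivalent [RM11, Theorem 1] states here that
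$$\frac1d\operatorname{tr}\Big(\Sigma_j\Big[\omega_{\rm s}\big(XX^\top/d+\omega_{\rm s}I\big)^{-1}-\phi(\phi I+\kappa\Sigma_{\rm s})^{-1}\Big]\Big)\to0$$
almost surely, with $\kappa$ as in (14). Therefore $v_j\to\rho_j(\omega_j+\mathcal I^j_{1,1})$ in probability. ∎

### B.5 Proof of Proposition 2.4

Let $a,a'$ be the outputs on $(F,Y)$ and $(F',Y')$. Write $\delta a=a-a'$, and similarly for other quantities. Put $\Delta=\|\delta F\|+\|\delta Y\|$ and $e=\Phi^\top a-Y$.

In (i), let $\lambda=\nabla L(e)$. In (ii), let $\lambda$ be the Lagrange multiplier. In both cases $-\Phi\lambda$ is a subgradient of $\sum_rR(a_r)$, and
$$\|a\|+\|\lambda\|\le B^C\sqrt n.$$
For (i), this follows by comparing the objective with its value at $a=0$ and using $\|\nabla L\|^2\le2BL$. For (ii), compare with the minimum-norm interpolator and use $\|\lambda\|\le\sqrt B\,\|\Phi\lambda\|\le B^{3/2}\|a\|$.

Strong convexity gives $\|\delta a\|^2/B\le-\langle\delta a,\Phi\,\delta\lambda+\delta\Phi\,\lambda'\rangle$. Substituting $\Phi^\top\delta a=\delta e+\delta Y-\delta\Phi^\top a'$ yields
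$$\|\delta a\|^2/B+\langle\delta e,\delta\lambda\rangle\le B^C\Delta\big(\|\delta a\|+\|\delta\lambda\|\big).\tag{12}$$
In (i), co-coercivity gives $\langle\delta e,\delta\lambda\rangle\ge\|\delta\lambda\|^2/B$. In (ii), $\delta e=0$ and $\|\delta\lambda\|\le\sqrt B\,\|\Phi\,\delta\lambda\|\le B^C(\|\delta a\|+\Delta)$. Either way, (12) implies $\|\delta a\|\le B^C\Delta$.

In (iii), the recursion gives
$$\|a^{k+1}\|\le B^C(\|a^k\|+\sqrt n),\qquad\|\delta a^{k+1}\|\le B^C\big(\|\delta a^k\|+\Delta(1+\|a^k\|/\sqrt n)\big).$$
Induction gives the claimed bounds.

To obtain a globally defined algorithm, apply these bounds with $2B$ in place of $B$ and multiply the output by a smooth permutation-invariant cutoff. The cutoff equals one on the stated set and zero outside the enlarged set. Its Lipschitz constant can be taken to be $B^C/\sqrt n$, because $\|Y\|$ and the extreme singular values of $F$ are 1-Lipschitz. The product satisfies Condition 2.3.

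It remains to prove the probability bounds. If $\sigma$ is odd, then $F=H_0$ and Lemma A.1 applies.

For (ii), we use [CT18, Theorem 1.5]. It concerns $N$ i.i.d. copies $\chi_r$ of a centered isotropic vector $\chi\in\mathbb R^n$, with $n/N$ bounded away from $0$ and bounded above by a constant less than $1$. Its two hypotheses are:

- the squares of the one-dimensional marginals of $\chi$ are uniformly integrable;
- $\mathbb P\big(\|\Pi\chi\|^2\ge k+o(k)\big)=o(1)$ as $k\to\infty$, uniformly over $n$ and over orthogonal projections $\Pi$ of rank $k$.

Its conclusion is $\mathbb E\lambda_{\min}\big(\sum_r\chi_r\chi_r^\top\big)\ge(1-o(1))(\sqrt N-\sqrt n)^2$.

Take $\chi$ to be an independent random sign times $(K_0+\mu(X)\mu(X)^\top)^{-1/2}\sigma(X^\top w/\sqrt d)$. Apart from the sign, this is an $O(1)$-Lipschitz function of $w$, so Gaussian concentration gives both hypotheses. Since $K_0$ is bounded below, $\mathbb E\lambda_{\min}(F^\top F)=\Omega(n)$. The smallest singular value of $F$ is $O(1)$-Lipschitz in $W$. It is therefore $\Omega(\sqrt n)$ with probability $1-e^{-\Omega(n)}$. ∎

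### B.6 Proof of Theorem 4.3 and of (5)

We first show that $\|\pi-h\|_j\to0$ in probability. In case 1, this follows from $\pi-h=Q(\hat y(X)-Y)$.

In case 2, it suffices to prove $s-s_*\to0$. Write $\mu_0=\mu(X)$ and $t=(K_0^{-1}\mu_0,0)\in\mathbb R^p$. Interpolation gives $Y=s\mu_0+H_0^\top\hat a/\sqrt N$, so
$$(s_*-s)\,\mu_0^\top K_0^{-1}\mu_0=\hat a^\top Ht/\sqrt N.$$
The factor $\mu_0^\top K_0^{-1}\mu_0$ is of order $n$. The right side fluctuates by $O_\prec(\sqrt n)$ over $W$, and smoothing changes it by $O_\prec(\eta n)$. We must therefore show that $\mathbb E_W[\hat a^\top Ht]=o_{\mathbb P}(n^{3/2})$ after smoothing.

On $\mathcal G$, the vector $t$ has norm $\lesssim\sqrt n$, has Lipschitz constant $\lesssim1$ in $\zeta$, and is equivariant within groups. The argument of Section B.1.4 gives $\mathbf 1_{\mathcal G}|t|_*\prec1$. The algorithm built in Section B.5 is $C^1$ by the implicit function theorem. The training block of $\mathsf Kt$ is $\mu_0$, so Lemma A.4 gives, on $\mathcal G$,
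$$\mathbb E_W[\hat a^\top Ht]=\mathbb E_W\mathbb E_\epsilon\,\epsilon^\top D\hat a[\epsilon\mu_0^\top]+O_\prec(\Lambda n).$$

By Proposition 2.4 and (8), the cutoff equals one near the feature matrix except with probability $O(n^{-10})$, and the exceptional event contributes negligibly. Differentiate the equations $R'(\hat a)+\Phi\lambda=0$ and $\Phi^\top\hat a=Y$ in the direction $\epsilon\mu_0^\top$:
$$R''(\hat a)\odot\dot a+\Phi\dot\lambda=-\frac{\mu_0^\top\lambda}{\sqrt N}\,\epsilon,\qquad\Phi^\top\dot a=-\frac{\epsilon^\top\hat a}{\sqrt N}\,\mu_0.$$
Take the inner product of the first equation with $\dot a$, and bound $\dot\lambda$ using the lower bound on $\Phi^\top\Phi$, as after (12). This gives $\|\dot a\|\lesssim|\mu_0^\top\lambda|+|\epsilon^\top\hat a|$.

We have $\mathbb E_\epsilon|\epsilon^\top\hat a|\le\|\hat a\|\lesssim\sqrt n$. Also $\mathbf 1\,\mu_0^\top\lambda/\sqrt N=-R'(\hat a)-H_0\lambda/\sqrt N$, so $\mu_0^\top\lambda\prec\sqrt n$. Hence $\mathbb E_W[\hat a^\top Ht]\prec\Lambda n$, which proves $s-s_*\to0$.

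In both cases, Theorem 3.1(d) now gives $\|\pi+b-h\|_j\to0$ in probability. Moreover $\|\mathbb E_W\hat y\|_j\lesssim1$ with probability tending to one. Indeed, $\hat y=s\mu+H_1^\top\hat a/\sqrt N$, and either $\mu=0$, or $s-\mathbb E_Ws\prec1$ and $s=s_*+o_{\mathbb P}(1)=O_{\mathbb P}(1)$.

The risk formula now follows from (1). The disagreement formula follows from (2), because $v_{1,j}-v_{2,j}\prec n^{-1/2}$ on the good events by Theorem 3.1(d). Applying (1) to the stable model $\hat y_1-\hat y_2$ gives (5).

For the last statement, write $\hat y=h+(\xi-b)+e$, where $\|e\|_j\to0$ in probability. By Theorem 3.1(c), the claim holds with the indicator of $(0,\infty)$ replaced by any fixed bounded Lipschitz function. The limiting Gaussian laws have uniformly bounded densities. Approximating the indicator from above and below completes the proof. ∎

## C Recap of [LMH+23]

In the model of [LMH+23], the dimensions $n,d,N$ grow proportionally, with $d/n\to\phi$. Training inputs are i.i.d. $\mathsf N(0,\Sigma_{\rm s})$, and test inputs in domain $j$ are $\mathsf N(0,\Sigma_j)$. The labels are $y_i=\beta^\top x_i/\sqrt d$ plus independent $\mathsf N(0,\sigma_\varepsilon^2)$ noise, where $\beta\sim\mathsf N(0,I_d)$ is common to both training sets. The weights minimize $\|Y-\Phi^\top a\|^2+\gamma\|a\|^2$. The joint spectral distribution of $(\Sigma_{\rm s},\Sigma_{\rm t})$ converges.

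We take $\|\Sigma_j\|=O(1)$, $\operatorname{tr}\Sigma_j/d\to\chi_j>0$, and $\sigma$ fixed, Lipschitz and non-affine. Define
$$\mu_j=\mathbb E\,\sigma(\sqrt{\chi_j}\,g),\qquad\bar\nu_j=\mathbb E\,\sigma'(\sqrt{\chi_j}\,g),\qquad\rho_j=\bar\nu_j^2,\qquad\omega_j=\frac{\operatorname{Var}\sigma(\sqrt{\chi_j}\,g)}{\rho_j}-\chi_j,$$
where $\rho_j>0$ is assumed. The surrogate replaces the feature of a neuron $w$ at an input $x$ from domain $j$ by
$$\bar\nu_j\,w^\top x/\sqrt d+\sqrt{\rho_j\omega_j}\;g_{w,x},\tag{13}$$
with an independent standard normal $g_{w,x}$ for each neuron and input. They write $\sqrt{\rho_j}$ in place of $\bar\nu_j$; the sign does not affect disagreement.

Their Theorem 3.1 evaluates the limits of the surrogate disagreements $\widetilde{\mathrm{Dis}}{}_i^j$. It transfers them to the nonlinear model through a centering step and the Gaussian equivalence conjecture (their Appendices A.3 and A.4). Their Theorem 4.1 deduces that, as $\gamma\to0$ with $\lim N/n>1$, the I and SS disagreements lie on lines with slope
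$$\frac{\rho_{\rm t}(\omega_{\rm t}+\mathcal I_{1,1}^{\rm t})}{\rho_{\rm s}(\omega_{\rm s}+\mathcal I_{1,1}^{\rm s})},\qquad\mathcal I_{1,1}^j=\lim_{d\to\infty}\frac\phi d\operatorname{tr}\big[\Sigma_j(\phi I+\kappa\Sigma_{\rm s})^{-1}\big],\qquad\kappa=\frac1{\omega_{\rm s}+\mathcal I_{1,1}^{\rm s}},\tag{14}$$
where $\kappa$ is the unique positive solution of the last equation.
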